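# Rows or Columns: A Short Proof of How Norm Placement Sets the Initial Guessing Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

An untrained network can assign most of a dataset to one class. Francazi, Pinto, Lucchi and Baity-Jesi (2025) classified how this bias depends on the type and position of the normalization layers. We give a short, self-contained proof of all four cases of their classification. We treat a layer as an array indexed by neurons and samples, so that BatchNorm and LayerNorm are one operation applied along different axes. A single elementary estimate on exchangeable averages then handles the dense layers, both normalizations and the class predictions. The proof computes no densities and assumes no independence between neurons at finite width. Widths and dataset size may grow at any relative rates, and mini-batches are treated with the usual estimators.

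## 1 Introduction

The predictions of a deep network are already structured before training starts. Some architectures divide the data evenly between the classes, a state called **neutrality**. Others favor a class selected by the random weights, a state called **prejudice**. This effect is known as *Initial Guessing Bias* (IGB) (Francazi et al., 2024).

The main result of Francazi et al. (2025) determines the IGB of wide ReLU networks with Batch Normalization (BN) or Layer Normalization (LN), placed before or after the activation. Table 1 summarizes it. The original proof follows the distribution of a node through each of the four architectures separately. It applies central limit theorems with the neurons treated as independent over the data, and for mini-batches it replaces BN by a leave-one-out approximation.

Here we ask: **can one elementary argument give the whole classification?**

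The argument below shows that the pre-activation of neuron $i$ on sample $a$ has the limiting form
$$
\sqrt m\,\xi_i+\sqrt v\,g_{ia},\tag{1}
$$
where all the $\xi_i$ and $g_{ia}$ are independent standard Gaussians. The offset $\sqrt m\,\xi_i$ is shared by all samples and causes the bias. BN subtracts it, whereas LN only rescales it.

| Configuration | Bias level $\gamma=m/v$ at the output | Regime |
|---|---|---|
| BN + ReLU | $1/(\pi-1)$ at every depth | weak prejudice |
| ReLU + BN | $0$ | neutrality |
| LN + ReLU | as without normalization, increasing to $\infty$ with depth | deep prejudice |
| ReLU + LN | $0$ | neutrality |

*Table 1: The classification, with full-batch statistics for BN. Operations are listed in the order in which they act.*

## 2 Background and Framework

**Initial State and Signal Propagation.** Luther and Seung (2019) split the variance of a pre-activation into the two parts $m$ and $v$. They showed by a mean-field calculation that $m$ dominates in deep ReLU networks, and observed that BN prevents this. Our argument for growth with depth follows theirs. Bassi et al. (2025) identified $\gamma/(1+\gamma)$ with the mean-field correlation between two samples.

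**Normalization.** Yang et al. (2019) studied BN at fixed batch size as a projection onto a sphere, acting on permutation-invariant covariances. We use this view for mini-batches. Labatie et al. (2021) observed that LN before the activation acts approximately as a constant rescaling. Joudaki et al. (2023) analyzed the centering performed by LN after the activation.

These mean-field recursions, combined with the identity of Bassi et al., are the shortest earlier route we know to the values in Table 1. That route takes the width to infinity before the dataset size. The classification also concerns the whole data distribution passing through a finite network, with BN using population statistics, so an exchange of limits remains to be justified. Wee and Tatikonda (2023) prove a suitable result for one Gaussian layer by Stein's method. They assume concentration of norms and overlaps, which would still have to be propagated through the normalized layers. Lemma A.1 below does both jobs.

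**Exchangeability.** Lemma A.1 is a form of a classical principle: averages of an exchangeable sequence converge when its finite-dimensional laws do (Kallenberg, 1973; Aldous, 1985). We prove the form we need. Our dense-layer step is the standard one from Gaussian-process limits, which use exchangeability of neurons (Matthews et al., 2018) and convergence of the conditional covariance (Novak et al., 2019). The simplification comes from using the same lemma along both axes.

**Setting and Main Notation.** Fix the depth $L\ge1$ and $\sigma>0$. The input $X^{(0)}$ is an $N_0\times D$ array of independent standard Gaussians, with one column per sample. The weight matrices $W^{(l)}$ have independent $\mathcal N(0,\sigma^2/N_{l-1})$ entries, and
$$
Z^{(l)}=W^{(l)}X^{(l-1)},\qquad X^{(l)}=F(Z^{(l)}).
$$
The outputs $O_0,O_1$ are two rows of $Z^{(L+1)}$. The block $F$ composes an entrywise activation $\phi$ with a normalization:

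- BN standardizes each row, by subtracting its mean and dividing by its standard deviation.
- LN standardizes each column.
- Mini-batch BN standardizes each row within consecutive batches of a fixed size $B\ge2$, where $B$ divides $D$.

As in the calculations of Francazi et al. (2025), the gain is $1$, the shift is $0$ and the stabilizer $\epsilon$ is $0$. A constant vector is standardized to $0$. In Theorem C.1 and for mini-batches, $\phi(z)=z_+$ is the ReLU. Elsewhere $\phi$ may be any nonconstant continuous function with $|\phi(z)|\le C(1+|z|)$.

We write $\mathbb E_\chi$, $\operatorname{Var}_\chi$ and $\mathbb P_\chi$ for statistics over the dataset at fixed weights. We allow $D=\infty$, the case computed in the original work. These symbols then denote conditioning on the weights, and full-batch BN uses the population moments. Given the weights, the samples (or mini-batches) are then i.i.d., so population moments are also almost sure limits of sample averages.

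Limits are taken along any sequence with $N_0,\dots,N_L\to\infty$ and with $D\to\infty$ or $D=\infty$. The symbol $\Rightarrow$ denotes convergence in distribution, and $\Phi$ is the standard Gaussian distribution function.

> **Definition 2.1 (Output law).** Let $\mu_c=\mathbb E_\chi O_c$ and $G_0=\mathbb P_\chi(O_0>O_1)$. A network has *output law* $(m,v)$, where $m\ge0$ and $v>0$, if:
>
> 1. For $c=0,1$, in probability,
> $$\sup_x\Big|\mathbb P_\chi(O_c\le x)-\Phi\Big(\frac{x-\mu_c}{\sqrt v}\Big)\Big|\to0,\qquad \operatorname{Var}_\chi O_c\to v.$$
> 2. $(\mu_0,\mu_1)\Rightarrow\mathcal N(0,mI_2)$ and $\operatorname{Var}\mu_c\to m$.
> 3. $G_0\Rightarrow\Phi(\sqrt\gamma\,\zeta)$, where $\gamma=m/v$ and $\zeta\sim\mathcal N(0,1)$.

Items 1 and 2 contain the distributional limits asserted by the original theorems. Item 3 translates them into predictions. The fraction $G_0$ tends to $1/2$ when $\gamma=0$, and its limit law concentrates on $\{0,1\}$ as $\gamma\to\infty$.

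## 3 How Each Normalization Acts on the Offset

### 3.1 Batch Normalization

> **Theorem 3.1 (Informal: BN + ReLU).** With BN before the activation, the output law is the same at every depth, and the network is weakly prejudiced.

> **Theorem 3.2 (Informal: ReLU + BN).** With BN after the activation, the network is neutral at every depth.

Theorems B.1 and B.2 are the precise versions. Standardizing a row of (1) leaves $g_{ia}$, whatever $m$ and $v$ were. If BN comes first, only the last activation therefore contributes an offset. If BN comes last, every row is centered and no offset arises.

### 3.2 Layer Normalization

> **Theorem 3.3 (Informal: LN + ReLU).** With LN before the activation, the bias equals that of the unnormalized network and diverges with depth.

> **Theorem 3.4 (Informal: ReLU + LN).** With LN after the activation, the network is neutral at every depth.

Theorems C.1 and C.2 are the precise versions. Standardizing a column of (1) divides it by $\sqrt{m+v}$, and the ReLU commutes with this rescaling. If LN comes last, it first acts on an array with no offset, whose rows and columns have the same limiting statistics. It therefore acts like BN, and the next layer again has no offset.

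## 4 Conclusion

The four regimes follow from the row and column statistics of (1), once averages are known to pass to the limit. The proof also separates the two neutral architectures. ReLU + BN removes any offset it receives, while the argument for ReLU + LN uses the absence of an offset in the input. As in the original theorems, the depth is fixed while the widths grow, and no rate of convergence is claimed.

## References

- D. Aldous (1985). Exchangeability and related topics. *École d'Été de Probabilités de Saint-Flour XIII*. Springer.
- A. Bassi, M. Baity-Jesi, A. Lucchi, C. Albert, E. Francazi (2025). When bias meets trainability: connecting theories of initialization. arXiv:2505.12096.
- P. Billingsley (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.
- E. Francazi, A. Lucchi, M. Baity-Jesi (2024). Initial guessing bias: how untrained networks favor some classes. ICML; arXiv:2306.00809.
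- E. Francazi, F. Pinto, A. Lucchi, M. Baity-Jesi (2025). Where you place the norm matters: from prejudiced to neutral initializations. arXiv:2505.11312.
- A. Joudaki, H. Daneshmand, F. Bach (2023). On the impact of activation and normalization in obtaining isometric embeddings at initialization. arXiv:2305.18399.
- O. Kallenberg (1973). Canonical representations and convergence criteria for processes with interchangeable increments. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 27.
- A. Labatie, D. Masters, Z. Eaton-Rosen, C. Luschi (2021). Proxy-normalizing activations to match batch normalization while removing batch dependence. arXiv:2106.03743.
- K. Luther, H. S. Seung (2019). Sample variance decay in randomly initialized ReLU networks. arXiv:1902.04942.
- A. Matthews, M. Rowland, J. Hron, R. Turner, Z. Ghahramani (2018). Gaussian process behaviour in wide deep neural networks. arXiv:1804.11271.
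- R. Novak et al. (2019). Bayesian deep convolutional networks with many channels are Gaussian processes. ICLR; arXiv:1810.05148.
- T. Wee, S. Tatikonda (2023). Random projections beyond zero overlap. arXiv:2312.01248.
- G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein, S. Schoenholz (2019). A mean field theory of batch normalization. arXiv:1902.08129.

# Appendix

## A Convergence of Arrays

We suppress the index of the sequence of networks. Uniform integrability (u.i.) always refers to that sequence. Besides the law of large numbers and basic properties of weak convergence, we use one textbook fact (Billingsley, 1999, Theorems 3.5 and 3.6):

**(UI)** If nonnegative integrable variables satisfy $Y\Rightarrow Y^*$, then they are u.i. if and only if $\mathbb EY\to\mathbb EY^*<\infty$.

### A.1 Averages

Write $\bar U_k=\frac1k\sum_{j\le k}U_j$.

> **Lemma A.1 (Averages pass to the limit).** Let $U_1,\dots,U_n$ be exchangeable random vectors of fixed dimension, with $n\to\infty$ and $|U_1|$ u.i. Let $V$ be any further random vector of fixed dimension. Suppose that
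> $$(V,U_1,\dots,U_k)\Rightarrow(V^*,U_1^*,\dots,U_k^*)\quad\text{for every }k,$$
> and that $\bar U_k^*\to\bar U^*$ almost surely. Then $(V,\bar U_n)\Rightarrow(V^*,\bar U^*)$. One may take $n=\infty$ when $\bar U_\infty=\lim_k\bar U_k$ exists almost surely.

*Proof.* Consider one coordinate and put $T_j=U_j\mathbf 1\{|U_j|\le K\}$. For $k<n<\infty$ we have $\bar T_k-\bar T_n=\sum_jc_jT_j$, where $\sum c_j=0$ and $\sum c_j^2=1/k-1/n$. By exchangeability,
$$
\mathbb E(\bar T_k-\bar T_n)^2=\Big(\frac1k-\frac1n\Big)\big(\mathbb ET_1^2-\mathbb ET_1T_2\big)\le\frac{2K^2}k .
$$
Hence
$$
\mathbb E|\bar U_k-\bar U_n|\le K\sqrt{2/k}+2\,\mathbb E\big[|U_1|\mathbf 1\{|U_1|>K\}\big].
$$
Fatou's lemma extends this to $n=\infty$. With $K=k^{1/4}$, the bound tends to $0$ as $k\to\infty$, uniformly along the sequence.

For bounded Lipschitz $\psi$, we may thus replace $\mathbb E\psi(V,\bar U_n)$ by $\mathbb E\psi(V,\bar U_k)$, with an error that is uniformly small for large $k$. The latter converges to $\mathbb E\psi(V^*,\bar U_k^*)$, which tends to $\mathbb E\psi(V^*,\bar U^*)$ as $k\to\infty$. ∎

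### A.2 Layers

For arrays whose two dimensions tend to infinity, write $A\rightsquigarrow A^*$ if every fixed finite subarray converges in distribution and each $A_{ia}^2$ is u.i. When $A^*_{ia}=f(\xi_i,g_{ia})$, with the Gaussians of (1), we abbreviate this to $A\rightsquigarrow f$. The symbols $\mathbb E_g$ and $\operatorname{Var}_g$ integrate over $g$ at fixed $\xi$.

Every array in our networks has exchangeable rows. Indeed, the rows of $Z^{(l)}$ are i.i.d. given $X^{(l-1)}$, and $\phi$, BN and LN commute with row permutations. The columns are exchangeable too, because the inputs are i.i.d. and every operation commutes with column permutations. For mini-batch BN, the last statement holds for whole batches in place of columns. We give $Z^{(L+1)}$ a growing number of unused rows, so that it can be treated like the other layers.

> **Lemma A.2 (Propagation rules).** Let $A$ have exchangeable rows.
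>
> **(a) Dense layer.** Let $A\rightsquigarrow A^*$, where $A^*$ has i.i.d. rows, and let $W$ be an independent weight matrix. Then $WA\rightsquigarrow Z^*$, where the rows of $Z^*$ are i.i.d. centered Gaussian with covariance $\sigma^2\mathbb E[A^*_{1a}A^*_{1b}]$. In particular, $A\rightsquigarrow f$ implies
> $$WA\rightsquigarrow\sqrt m\,\xi+\sqrt v\,g,\qquad m=\sigma^2\,\mathbb E[(\mathbb E_gf)^2],\quad v=\sigma^2\,\mathbb E[\operatorname{Var}_gf].\tag{2}$$
>
> Now suppose that the columns are also exchangeable and that $A\rightsquigarrow f$.
>
> **(b) Activation.** $\phi(A)\rightsquigarrow\phi\circ f$.
>
> **(c) BN.** If $\operatorname{Var}_gf>0$ almost surely, then $\mathrm{BN}(A)\rightsquigarrow(f-\mathbb E_gf)/\sqrt{\operatorname{Var}_gf}$.
>
> **(d) LN.** If $\operatorname{Var}f>0$, then $\mathrm{LN}(A)\rightsquigarrow(f-\mathbb Ef)/\sqrt{\operatorname{Var}f}$.

*Proof.* (a) Fix $k$ samples and apply Lemma A.1 to $U_j=(A_{ja}A_{jb})_{a,b\le k}$, which is u.i. because $|xy|\le x^2+y^2$. The average $Q$ of these matrices over all rows converges to the constant matrix $(\mathbb E[A^*_{1a}A^*_{1b}])_{a,b\le k}$.

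Given $A$, the rows of $WA$ on these samples are i.i.d. $\mathcal N(0,\sigma^2Q)$. The characteristic function of finitely many rows is therefore $\mathbb E\exp(-\frac{\sigma^2}2\sum_i\theta_i^\top Q\theta_i)$, and it converges by bounded convergence. Also $\mathbb E(WA)_{ia}^2=\sigma^2\mathbb EA_{1a}^2\to\mathbb E(Z^*_{ia})^2$, so (UI) applies. For (2), note that $\mathbb E[A^*_{1a}A^*_{1b}]$ equals $\mathbb E[(\mathbb E_gf)^2]$ if $a\ne b$, and $\mathbb Ef^2$ if $a=b$.

(b) Continuity of $\phi$ preserves convergence in distribution, and its growth bound preserves u.i. of the squares.

(c) Let $V$ be the top-left $k\times k$ subarray, and apply Lemma A.1 to $U_a=(A_{ia},A_{ia}^2)_{i\le k}$. Given $\xi_i$, row $i$ of the limit is i.i.d. So the mean and mean square of each of the first $k$ rows converge, jointly with $V$, to $\mathbb E_gf$ and $\mathbb E_gf^2$ evaluated at $\xi_i$. The limiting variances are positive, so the standardized subarray converges by continuous mapping.

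A standardized row has mean square at most $1$. By exchangeability, $\mathbb E\,\mathrm{BN}(A)_{ia}^2\le1$. The limiting entry has second moment exactly $1$, so Fatou's lemma forces $\mathbb E\,\mathrm{BN}(A)_{ia}^2\to1$, and (UI) applies.

(d) Exchange rows and columns in the proof of (c). Each column of the limit is i.i.d., with mean $\mathbb Ef$ and variance $\operatorname{Var}f$. ∎

Since $X^{(0)}\rightsquigarrow g$, every network starts from
$$
Z^{(1)}\rightsquigarrow\sigma g.\tag{3}
$$

### A.3 Outputs

To cover mini-batches as well, split the samples into consecutive groups of a fixed size $B\ge1$. Call an array *of type* $(m,\Sigma)$ if its row $i$ on group $s$ is
$$
\sqrt m\,\xi_i\mathbf 1+\Gamma_{is},
$$
where the vectors $\Gamma_{is}\sim\mathcal N(0,\Sigma)$ are i.i.d. and independent of the $\xi_i$. Formula (1) is the case $B=1$, $\Sigma=v$.

> **Lemma A.3 (Reading off the output law).** Suppose that the groups of $Z^{(L+1)}$ are exchangeable and that $Z^{(L+1)}\rightsquigarrow Z^*$ of type $(m,\Sigma)$, where all $\Sigma_{aa}=v>0$. Then the output law is $(m,v)$.

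*Proof.* Fix $x$, and let $U_s$ be the average over the samples $a$ in group $s$ of
$$
\big(O_{ca},\ O_{ca}^2,\ \mathbf 1\{O_{ca}\le x\},\ \mathbf 1\{O_{0a}>O_{1a}\}\big)_{c=0,1}.
$$
These vectors are u.i. Since $v>0$, the indicators are almost surely continuous at the limit. The limiting groups are i.i.d. given $\xi_0,\xi_1$, so Lemma A.1 gives, jointly in $c$,
$$
\big(\mu_c,\ \mathbb E_\chi O_c^2,\ \mathbb P_\chi(O_c\le x),\ G_0\big)\Rightarrow
\Big(\sqrt m\,\xi_c,\ m\xi_c^2+v,\ \Phi\Big(\frac{x-\sqrt m\,\xi_c}{\sqrt v}\Big),\ \Phi\Big(\sqrt\gamma\,\frac{\xi_0-\xi_1}{\sqrt2}\Big)\Big).
$$
By continuous mapping, this gives everything in Definition 2.1 except uniformity in $x$ and the limit of $\operatorname{Var}\mu_c$. Uniformity follows by using a finite grid of values of $x$, since distribution functions are monotone, $\Phi$ is uniformly continuous and $\mu_c$ is tight. Finally, $\mathbb E[\mathbb E_\chi O_c^2]\to m+v$, so $\mathbb E_\chi O_c^2$ is u.i. by (UI). It dominates $\mu_c^2$, and therefore $\operatorname{Var}\mu_c\to m$. ∎

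## B Batch Normalization

The next two statements make Theorems 3.1 and 3.2 precise.

> **Theorem B.1 (BN + ReLU).** Let $F=\phi\circ\mathrm{BN}$. For the full batch put $Y=\phi(g)$. For mini-batches let $Y$ be the first coordinate of $F(g_1,\dots,g_B)$, with independent standard Gaussian $g_a$. At every depth, the output law is
> $$\big(\sigma^2(\mathbb EY)^2,\ \sigma^2\operatorname{Var}Y\big).$$

When $D=\infty$, a first-layer pre-activation is exactly Gaussian over the data. So $Y$ has the law of a first-layer activation, and these are the constants of the original statement. In particular, IGB is absent exactly when $\mathbb EY=0$. For the ReLU and the full batch, $(\mathbb EY)^2=1/(2\pi)$ and $\mathbb EY^2=1/2$, which gives $\gamma=1/(\pi-1)$.

> **Theorem B.2 (ReLU + BN).** Let $F=\mathrm{BN}\circ\phi$. For the full batch, the output law is $(0,\sigma^2)$ at every depth. For mini-batches it is $(0,\sigma^2)$ if $L\ge2$, and $(0,\sigma^2(1-2^{-B}))$ if $L=1$.

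### B.1 Full Batch Case

*Proof of Theorem B.1.* Suppose $Z^{(l)}\rightsquigarrow\sqrt m\,\xi+\sqrt v\,g$ with $v>0$. Rules (c) and (b) give $X^{(l)}\rightsquigarrow\phi(g)$. By (2), $Z^{(l+1)}$ has a limit of the same form, with parameters $\sigma^2(\mathbb EY)^2$ and $\sigma^2\operatorname{Var}Y>0$. Induction from (3) and Lemma A.3 finish the proof. ∎

*Proof of Theorem B.2.* Suppose $Z^{(l)}\rightsquigarrow\sigma g$. Rules (b) and (c) give
$$
X^{(l)}\rightsquigarrow\frac{\phi(\sigma g)-\mathbb E\phi(\sigma g)}{\sqrt{\operatorname{Var}\phi(\sigma g)}} .
$$
This function does not depend on $\xi$, and has mean $0$ and variance $1$. By (2), $Z^{(l+1)}\rightsquigarrow\sigma g$. Induction from (3) and Lemma A.3 finish the proof. ∎

### B.2 Mini Batch Case

In either order, $F$ acts on each row of each batch as a bounded map $\mathbb R^B\to\mathbb R^B$ that commutes with permutations. It is continuous at every vector with distinct nonzero coordinates. Near such a vector, either BN receives a nonconstant argument, or the ReLU comes first and returns $0$ identically.

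We show by induction that $Z^{(l)}$ has a limit of type $(m,\Sigma)$ such that:

- $\Sigma$ is permutation invariant, with $\Sigma_{11}>\Sigma_{12}$;
- $m=0$ if BN comes last.

By (3), this holds for $l=1$ with type $(0,\sigma^2I)$. Assume it for $l$, let $\Gamma\sim\mathcal N(0,\Sigma)$, and put $H=F(\Gamma)$. We have $F(\sqrt m\,\xi\mathbf 1+\Gamma)=H$, because either BN comes first and removes the shift, or $m=0$. The coordinates of $\sqrt m\,\xi\mathbf 1+\Gamma$ are almost surely distinct and nonzero. By continuous mapping and boundedness, $X^{(l)}$ therefore has a limit made of independent copies of $H$, one for each row and batch.

The vector $H$ is exchangeable, so rule (a) gives a limit for $Z^{(l+1)}$ of type
$$
m'=\sigma^2(\mathbb EH_1)^2,\qquad \Sigma'=\sigma^2\operatorname{Cov}H.\tag{4}
$$
Here $\Sigma'_{11}-\Sigma'_{12}=\frac{\sigma^2}2\mathbb E(H_1-H_2)^2>0$, since $H$ is almost surely nonconstant on the event $\Gamma_1>0$. If BN comes last, the coordinates of $H$ sum to $0$, so $m'=0$. This completes the induction. By Lemma A.3, it remains to evaluate (4).

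*BN + ReLU.* Let $P=I-\mathbf 1\mathbf 1^\top/B$ be the centering projection. The vector $P\Gamma$ has covariance $(\Sigma_{11}-\Sigma_{12})P$, so it is distributed as a positive multiple of $P(g_1,\dots,g_B)^\top$. BN ignores this multiple. Thus $H_1$ has the law of $Y$ at every layer, which proves Theorem B.1.

*ReLU + BN.* Almost surely, the mean square of the coordinates of $H$ is $1$ if some $\Gamma_a>0$, and $0$ otherwise. Hence $\Sigma'_{11}=\sigma^2\,\mathbb P(\max_a\Gamma_a>0)$. At the first layer this probability is $1-2^{-B}$. At later layers it is $1$, because by (4) the coordinates of $\Gamma$ sum to $0$. This proves Theorem B.2. ∎

## C Layer Normalization

### C.1 LN + ReLU

The precise version of Theorem 3.3 includes the unnormalized network, whose behavior we also prove.

> **Theorem C.1 (LN + ReLU).** The unnormalized ReLU network of depth $L$ has an output law $(m,v)$. The network with $F=\mathrm{ReLU}\circ\mathrm{LN}$ has output law
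> $$(m/q_L,\ v/q_L),\qquad q_L=\sigma^2(\sigma^2/2)^{L-1}.$$
> Their common ratio $\gamma_L=m/v$ is strictly increasing in $L$ and tends to infinity.

*Proof.* For $p=(m,v)$ with $v>0$, put $|p|=m+v$. Let $T(p)$ be the pair that (2) assigns to $f=(\sqrt m\,\xi+\sqrt v\,g)_+$. Its second coordinate is positive, and
$$
T(\lambda p)=\lambda T(p)\quad(\lambda>0),\qquad |T(p)|=\tfrac{\sigma^2}2|p|.
$$
By (3) and rules (b) and (a), layer $l$ of the unnormalized network has limit (1) with parameters $p_l=(m_l,v_l)$, where $p_1=(0,\sigma^2)$ and $p_{l+1}=T(p_l)$. Thus $|p_l|=q_l$.

By rule (d), inserting LN changes the update to $p\mapsto T(p/|p|)$. This sends every positive multiple of $p_l$ to $p_{l+1}/q_l$. Induction and Lemma A.3 give the two output laws, $p_{L+1}$ and $p_{L+1}/q_L$.

For the dependence on depth, put $\rho_l=m_l/q_l\in[0,1)$. Let $S,S'$ be jointly Gaussian with mean $0$, variance $1$ and correlation $\rho_l$. Formula (2) gives $\rho_{l+1}=2\mathbb E[S_+S'_+]$. Splitting $S$ and $S'$ into positive and negative parts, and using the symmetry $(S,S')\mapsto(-S,-S')$, gives
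$$
\rho_l=\mathbb E[SS']=2\mathbb E[S_+S'_+]-2\mathbb E[S_+S'_-].
$$
So $\rho_{l+1}-\rho_l=2\mathbb E[S_+S'_-]$. As a function of the correlation, this increment is continuous and strictly positive on $[0,1)$. Hence $\rho_l$ increases strictly and cannot have a limit below $1$. Therefore $\gamma_L=\rho_{L+1}/(1-\rho_{L+1})$ increases strictly to infinity. ∎

**Remark.** The statement in Francazi et al. (2025) prints the common factor as the first-layer variance $\sigma^2$, whereas the derivation there divides by this variance. The correct factor is $1/q_L$. It equals $1/\sigma^2$ at every depth for the Kaiming choice $\sigma^2=2$. The factor cancels in $\gamma_L$, so their conclusion about IGB is unaffected.

### C.2 ReLU + LN

The last statement makes Theorem 3.4 precise.

> **Theorem C.2 (ReLU + LN).** Let $F=\mathrm{LN}\circ\phi$. At every depth, the output law is $(0,\sigma^2)$.

*Proof.* If $Z^{(l)}\rightsquigarrow\sigma g$, then $\phi(Z^{(l)})\rightsquigarrow\phi(\sigma g)$, which does not depend on $\xi$. For such a function, rules (c) and (d) give the same limit. The full-batch proof of Theorem B.2 therefore applies unchanged. ∎
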